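\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\MAP}{\mathrm{MAP}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\title{How Far Beyond Martingale Estimators? \\ Universal Limits on Freshness Gains in \\ Query-Based Update Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a monitor that tracks a finite irreducible continuous-time Markov chain (CTMC) through queries that are answered instantaneously. The martingale estimator (ME) holds the last reply, while the maximum a-posteriori probability (MAP) estimator and its structured approximations keep changing between queries. We bound what can be gained by abandoning the ME. The bounds do not depend on the number of states or on the transition rates, and they do not require time-reversibility. First, under fixed-rate Poisson queries, the error probability of the ME is at most twice that of the MAP estimator, and the factor two is the best possible. Second, for any budget on the average query rate, we give an explicit state-dependent Poisson policy under which the error probability of the ME is at most $3/\ln 2<4.33$ times that of any estimator under any causal query policy within the budget. This determines the optimal error probability of pull-based estimation up to the same factor, and it extends to any number of independent sources that share a budget. Third, if some estimator and causal policy attain mean binary freshness $F$ at average query rate at most $\mu$, then the ME attains at least $F^4/4$ under Poisson queries of rate $\mu$, and the exponent four is the best possible. All three results rest on an inequality that compares the collisions of two independent copies of a CTMC with the variation of its transition probabilities.
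\end{abstract}

\section{Introduction}\label{sec:intro}
Many networked systems act on a remote copy of a state that keeps changing, such as the load of a server or the content of a cached file. The quality of the copy is measured by metrics such as the age of information \cite{yates} and binary freshness (BF) \cite{bastopcu}. For a source $X(t)$ with estimate $\hat X(t)$, the BF process is $\Delta(t)=\one{X(t)=\hat X(t)}$. The mean binary freshness (MBF) and the error probability are
\begin{align}
\e[\Delta]=\limsup_{T\to\infty}\frac1T\int_0^T\pr\big(X(t)=\hat X(t)\big)\dd t,\qquad \err=1-\e[\Delta].\label{eq:mbf}
\end{align}

In a query-based (pull-based) system, the monitor learns the state only when it asks for it. The baseline design for a continuous-time Markov chain (CTMC) sends Poisson queries at a fixed rate and holds the last reply \cite{akar}. This rule is known as the martingale estimator (ME). Liyanaarachchi, Ulukus and Akar \cite{source} improved the baseline in two ways. They introduced structured estimators, which move toward the maximum a-posteriori probability (MAP) estimate as the reply ages. They also let the query rate depend on the last reply, and optimized the rates with a semi-Markov decision process (SMDP). On their examples, the MBF increases by up to $17\%$. Their work raises the question of how large the improvement can be. Are there sources for which a better estimator reduces the error by orders of magnitude?

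For time-reversible sources and a fixed query rate, a short classical argument rules this out (see Remark~\ref{rem:rev}). Without reversibility, one might expect no bound at all. A discrete-time chain that moves deterministically around a cycle is predicted perfectly by the MAP estimator, while a held sample becomes wrong after one step. A CTMC can imitate deterministic motion with a long sequence of fast states.

We show that this imitation cannot be exploited. The fast states are too short-lived to be guessed. A state can be guessed only if the source lingers there, and the time it lingers is random, which blurs the timing of everything that follows. Lemma~\ref{lem:collision} expresses this trade-off as an inequality that holds for every finite CTMC.

From this inequality we obtain the following results, for finite irreducible sources and instantaneous replies.
\begin{itemize}
\item Under fixed-rate Poisson queries, no estimator can reduce the error probability of the ME by more than one half, and this is sharp (Theorem~\ref{thm:two}). For any sampling instants that are independent of the source, the ratio of the errors is at most three, even with independent delays (Theorem~\ref{thm:three}).
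\item We introduce the \emph{balanced policy}, a state-dependent Poisson policy under which every query is followed by the same expected stale time. The ME under this policy has error probability at most $3/\ln2$ times that of \emph{any} estimator under \emph{any} causal query policy with the same budget (Theorem~\ref{thm:balanced}). The rates solve scalar equations, so no SMDP is needed. The same factor holds for any number of independent sources with a common budget (Theorem~\ref{thm:multi}).
\item When the MBF is small, its ratio is more informative than the ratio of the errors, and it can be arbitrarily large. We find its exact order. The baseline design always attains one quarter of the fourth power of the best MBF available at the same query rate, and no smaller exponent is valid (Theorem~\ref{thm:fourth}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:prelim} states two inequalities for CTMCs, and Section~\ref{sec:model} defines the policies and estimators. Sections~\ref{sec:indep} and~\ref{sec:dep} treat state-independent and state-dependent sampling, and Section~\ref{sec:multi} treats multiple sources. Section~\ref{sec:examples} gives examples. The proofs are in the appendices.

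\section{Related Work}\label{sec:related}
Akar and Ulukus \cite{akar} compute the MBF of the ME under Poisson queries and allocate a query budget among heterogeneous CTMCs. Two-stage structured estimators appear in \cite{itw}. Multi-stage estimators and state-dependent Poisson rates appear in \cite{multistage,source}. These papers give exact expressions for a given source, and \cite[Theorem~3]{source} shows that, when the stationary distribution has a unique maximum, a suitable two-stage estimator is at least as fresh as the ME. Our inequalities go in the opposite direction and hold uniformly over sources.

Later work enlarges the class of policies or changes the metric. In \cite{perceived}, waiting times are optimized for the MBF when queries and replies are delayed. For discrete-time sources and the age of incorrect information, \cite{cosandal} optimizes pull policies under MAP estimation with an SMDP and a belief MDP, and \cite{zanni} studies the MAP estimator together with a version that switches early to the stationary estimate. These methods optimize a given instance. To our knowledge, no earlier result gives an explicit policy whose error probability is within a source-independent factor of the joint optimum over estimators and causal query policies.

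The factor two is analogous to the bound of Cover and Hart \cite{cover} for the nearest neighbor rule. Their argument compares two conditionally independent draws from the same distribution. It applies to time-reversible sources, and we claim no novelty for that case. It proceeds through a square law which, by Theorem~\ref{thm:fourth}, is false for general CTMCs.

The idea that memoryless holding times constrain the transition probabilities of every CTMC goes back to work on the oscillation of a single diagonal entry; see Blackwell and Freedman \cite{blackwell}, Kingman \cite{kingman} and Griffeath \cite{griffeath}. A structured estimator moves among many states, so we need an inequality that links different states. Its proof applies the idea of Tanaka's formula \cite[Ch.~VI]{revuz} to the difference of two martingales. The proof of Lemma~\ref{lem:level} uses the standard variational formula for the mean of an upper tail \cite{rockafellar}. Both arguments are given in full.

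\section{Preliminaries}\label{sec:prelim}
Throughout, $X(t)$ is an irreducible CTMC on $\{1,\dots,S\}$, where $2\le S<\infty$, with generator $Q=\{q_{ij}\}$ and stationary distribution $\pi$. We write $P(t)=e^{Qt}$, $q_i=-q_{ii}$, $a^+=\max\{a,0\}$ and $a^-=(-a)^+$. For $\mu>0$, define
\begin{align}
m_i(t)=\max_kP_{ik}(t),\qquad r_k(\mu)=\mu\int_0^\infty e^{-\mu t}P_{kk}(t)\dd t,\qquad \eta_k(\mu)=1-r_k(\mu).
\end{align}
Both $r_k(\mu)$ and $\eta_k(\mu)$ lie in $(0,1)$. By the strong Markov property at the first visit to $k$, we have $\mu\int_0^\infty e^{-\mu t}P_{yk}(t)\dd t\le r_k(\mu)$ for every state $y$. Conditioning on $X(s)$ therefore gives
\begin{align}
r_k(\mu)P_{ik}(s)\le\mu\int_0^\infty e^{-\mu t}P_{ik}(s+t)\dd t\le r_k(\mu),\qquad s\ge0.\label{eq:green}
\end{align}

Two independent copies of the chain started from $i$ are both in state $x$ at time $s$ with probability $P_{ix}(s)^2$. The next lemma shows that each such collision contributes to their later disagreement.

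\begin{lemma}\label{lem:collision}
For all states $i,k$ and all $t\ge0$,
\begin{align}
P_{ik}(t)\big(1-P_{ik}(t)\big)\ge\sum_x\int_0^tP_{ix}(s)^2\,\big|P'_{xk}(t-s)\big|\dd s.\label{eq:collision}
\end{align}
\end{lemma}

Appendix~\ref{app:collision} proves Lemma~\ref{lem:collision}. Let $V_{xk}(u)=\int_0^u|P'_{xk}(t)|\dd t$. Integrating \eqref{eq:collision} over $[0,\tau]$ gives
\begin{align}
\int_0^\tau P_{ik}(t)\big(1-P_{ik}(t)\big)\dd t\ge\sum_x\int_0^\tau P_{ix}(s)^2\,V_{xk}(\tau-s)\dd s.\label{eq:integrated}
\end{align}
Since the rows of $P(t)$ sum to one, we also have
\begin{align}
\sum_{k\ne x}V_{xk}(u)\ge V_{xx}(u)\ge 1-\min_{0\le t\le u}P_{xx}(t).\label{eq:rows}
\end{align}

When only one query rate is involved, we may choose the unit of time so that $\mu=1$. In that case we write $\av{f}=\int_0^\infty e^{-t}f(t)\dd t$ and
\begin{align}
R_{ik}=\av{P_{ik}},\qquad c_{ik}=\av{P_{ik}^2},\qquad r_k=R_{kk},\qquad\eta_k=1-r_k.
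\end{align}
Here $R=(I-Q)^{-1}$ is a stochastic matrix with stationary distribution $\pi$. Note that $\av{|P'_{kk}|}\ge|\av{P'_{kk}}|=\eta_k$. Applying $\av{\cdot}$ to the convolution in \eqref{eq:collision} thus yields
\begin{align}
R_{ik}\ge(1+\eta_k)c_{ik}+\sum_{x\ne k}c_{ix}\av{|P'_{xk}|}.\label{eq:laplace}
\end{align}

The second lemma, proved in Appendix~\ref{app:level}, limits how much of the time spent in a state can be predicted with high confidence.

\begin{lemma}\label{lem:level}
Let $f=P_{ik}$ for some states $i,k$, and let $0<\alpha<1$. Then,
\begin{align}
\av{f\,\one{f\le\alpha}}+\alpha r_k\av{\one{f>\alpha}}\ge\alpha\av f.\label{eq:level}
\end{align}
\end{lemma}

\section{System Model}\label{sec:model}
The source starts from $\pi$, and the monitor knows $Q$. A query sent at time $t$ reveals $X(t)$ immediately. Delays appear only in Theorem~\ref{thm:three}.

\subsection{Causal Policies and General Estimators}
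A \emph{causal policy} sends queries at times $0=T_0<T_1<\cdots$. The time $T_{n+1}$, which may be infinite, is a measurable function of the replies $X(T_0),\dots,X(T_n)$ and of a random seed that is independent of the source. An \emph{estimator} chooses $\hat X(t)$, for $t\in[T_n,T_{n+1})$, as a measurable function of $t$ and the same data. Let $N(T)$ be the number of queries in $[0,T)$. The average query rate is $\omega=\limsup_{T\to\infty}\e[N(T)]/T$, which we assume to be finite.

If $X(T_n)=i$, the ME outputs $i$, and the MAP estimator outputs a state $k$ that maximizes $P_{ik}(t-T_n)$. The definitions also cover every structured estimator and sampling policy of \cite{source}, as well as periodic, threshold and history-dependent policies.

Fix a horizon $T$. For $n<N(T)$, let $i_n=X(T_n)$ and $\tau_n=\min\{T_{n+1},T\}-T_n$. The length $\tau_n$ is determined by the data available at time $T_n$. Given these data, $X(T_n+t)$ has distribution $P_{i_n\cdot}(t)$. Hence, for every estimator and every real function $h$ on the states,
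\begin{align}
\int_0^T\pr\big(X(t)=\hat X(t)\big)\dd t&\le\e\Bigg[\sum_{n<N(T)}\int_0^{\tau_n}m_{i_n}(t)\dd t\Bigg],\label{eq:freshsum}\\
T\sum_k\pi_kh_k&=\e\Bigg[\sum_{n<N(T)}\int_0^{\tau_n}\sum_kP_{i_nk}(t)h_k\dd t\Bigg].\label{eq:statsum}
\end{align}

\subsection{Poisson Policies}
Under Poisson queries of fixed rate $\mu$, the last reply has distribution $\pi$, and in steady state its age is an independent exponential random variable of rate $\mu$. Therefore, as in \cite[Theorems~4 and~5]{source},
\begin{align}
\e[\Delta_M(\mu)]=\sum_k\pi_kr_k(\mu),\qquad \e[\Delta_{\MAP}(\mu)]=\sum_i\pi_i\,\mu\int_0^\infty e^{-\mu t}m_i(t)\dd t.\label{eq:poisson}
\end{align}
We denote the corresponding error probabilities by $\err_M(\mu)$ and $\err_{\MAP}(\mu)$. Under this policy, no estimator has error below $\err_{\MAP}(\mu)$.

A \emph{state-dependent Poisson policy} queries at rate $\mu_j>0$ while the last reply is $j$. The pair formed by the source and the last reply is an irreducible CTMC. Let $\psi_{xj}$ be its stationary distribution, with marginals $\pi_x$ and $\tilde\pi_j$. Given that the last reply is $j$, its age in steady state is exponential with rate $\mu_j$. The query rate and the error probability of the ME are thus
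\begin{align}
\omega=\sum_j\tilde\pi_j\mu_j,\qquad\err=\sum_j\tilde\pi_j\,\eta_j(\mu_j);\label{eq:statedep}
\end{align}
see \cite[Theorem~6]{source}.

\section{Freshness Under State-Independent Sampling}\label{sec:indep}

\subsection{Poisson Sampling}
Our first theorem gives the exact worst-case price of using the ME at a fixed query rate.

\begin{theorem}\label{thm:two}
For every finite irreducible CTMC and every Poisson query rate $\mu>0$,
\begin{align}
\err_M(\mu)\le2\,\err_{\MAP}(\mu).
\end{align}
Equivalently, every estimator satisfies $\e[\Delta]\le\frac12\big(1+\e[\Delta_M(\mu)]\big)$ under these queries. For each $\mu$, the constant $2$ cannot be reduced, even for binary sources.
\end{theorem}

\begin{remark}\label{rem:rev}
If the source is time-reversible, then $P_{ii}(t)$ is non-increasing, and detailed balance gives
\begin{align}
\sum_i\pi_iP_{ii}(t)\ge\sum_i\pi_iP_{ii}(2t)=\sum_{k,i}\pi_kP_{ki}(t)^2\ge\Big(\sum_k\pi_km_k(t)\Big)^2.
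\end{align}
By Jensen's inequality, $\e[\Delta_M(\mu)]\ge\e[\Delta_{\MAP}(\mu)]^2$, which implies the factor two. This is the argument of \cite{cover}. Theorem~\ref{thm:fourth} shows that the square law fails for general sources, even if a constant factor is allowed.
\end{remark}

The general case uses two further lemmas, both stated for $\mu=1$. Define
\begin{align}
\beta_k=\eta_k^2-2\eta_k3^{-1/\eta_k}.\label{eq:beta}
\end{align}
The first lemma bounds the predictability of a single state.

\begin{lemma}\label{lem:single}
For all states $i,k$,
\begin{align}
\av{(\tfrac13-P_{kk})^+}&\le\eta_k3^{-1/\eta_k},\label{eq:low}\\
\av{(2P_{ik}-1)^+}&\le(1+\eta_k)(r_k+\beta_k)\,c_{ik}.\label{eq:high}
\end{align}
\end{lemma}

The second lemma shows that a short-lived state can become likely only if its probability has large variation.

\begin{lemma}\label{lem:variation}
For all states $x\ne k$,
\begin{align}
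4\av{(P_{xk}-\tfrac13)^+}\le r_k\av{|P'_{xk}|}+2r_kR_{xk}.\label{eq:variation}
\end{align}
\end{lemma}

Lemmas~\ref{lem:single} and~\ref{lem:variation} are proved in Appendices~\ref{app:single} and~\ref{app:variation}, and Theorem~\ref{thm:two} is proved in Appendix~\ref{app:two}. There, we write $2\err_{\MAP}-\err_M$ as a stationary average of one term per state. We then show that a deficit at any state is covered by the expected surplus at the next reply. Since the next reply also has distribution $\pi$, the total surplus covers the total deficit.

\subsection{Arbitrary Source-Independent Sampling}
With a slightly larger constant, the comparison holds separately at every age.

\begin{theorem}\label{thm:three}
For every finite irreducible CTMC and every $t\ge0$,
\begin{align}
\sum_i\pi_i\big(1-P_{ii}(t)\big)\le3\sum_i\pi_i\big(1-m_i(t)\big).\label{eq:three}
\end{align}
Consequently, suppose that $X(0)$ is known and that the sampling and delivery times of all later samples are independent of the source. Then, holding the freshest delivered sample gives at most three times the error probability of any estimator based on the delivered samples.
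\end{theorem}

Appendix~\ref{app:three} contains the proof. The theorem covers periodic sampling in particular.

\section{Freshness Under State-Dependent Sampling}\label{sec:dep}
We now let the competing system choose both its estimator and its query policy. For a budget $\Omega>0$, let $\err^*(\Omega)$ be the infimum of the error probability over all estimators and all causal policies with $\omega\le\Omega$. A fixed Poisson rate can be worse than $\err^*(\Omega)$ by an arbitrarily large factor, even with the MAP estimator (see Section~\ref{sec:examples}). We show that adapting the rate removes all but a constant factor of this gap, without any change to the estimator.

\subsection{The Balanced Policy}
Suppose that the reply is $k$ and the next query is sent at rate $\mu$. The expected time for which the ME is stale before that query is
\begin{align}
\frac{\eta_k(\mu)}{\mu}=\int_0^\infty e^{-\mu t}\big(1-P_{kk}(t)\big)\dd t=\frac1\mu-\big[(\mu I-Q)^{-1}\big]_{kk}.\label{eq:stale}
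\end{align}
Since $P_{kk}(t)\to\pi_k<1$, this is a continuous function of $\mu$ that decreases strictly from $\infty$ to $0$. For each $\gamma>0$, there is therefore a unique rate $\mu_k(\gamma)$ at which \eqref{eq:stale} equals $\gamma$. The function $\mu_k(\gamma)$ also decreases continuously and strictly from $\infty$ to $0$.

\begin{definition}
Given $\Omega>0$, let $\gamma_\Omega$ be the unique solution of $\sum_k\pi_k\mu_k(\gamma)=\Omega$. The \emph{balanced policy} is the state-dependent Poisson policy with rates $\mu_k(\gamma_\Omega)$.
\end{definition}

The budget equation uses the stationary distribution $\pi$ of the source, rather than the distribution $\tilde\pi$, which depends on the policy. The states are thus coupled only through $\gamma$, and the policy can be computed by nested bisection.

\begin{theorem}\label{thm:balanced}
For every finite irreducible CTMC and every $\Omega>0$, the balanced policy has average query rate at most $\Omega$. The error probability $\err_B(\Omega)$ of the ME under this policy satisfies
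\begin{align}
\frac{\ln2}{3}\,\gamma_\Omega\Omega\le\err^*(\Omega)\le\err_B(\Omega)\le\gamma_\Omega\Omega.\label{eq:sandwich}
\end{align}
In particular, $\err_B(\Omega)\le\frac{3}{\ln2}\,\err^*(\Omega)$.
\end{theorem}

Up to a factor of $4.33$, the optimal error probability is therefore determined by the return probabilities $P_{kk}(t)$. Knowing where the source goes after it leaves a state is worth at most this factor. The lower bound in \eqref{eq:sandwich} comes from the following inequality for a single inter-query interval.

\begin{lemma}\label{lem:interval}
For every $\gamma>0$, every state $i$ and every $\tau>0$,
\begin{align}
\int_0^\tau\sum_kP_{ik}(t)\,\gamma\mu_k(\gamma)\dd t\le3\int_0^\tau\big(1-m_i(t)\big)\dd t+(1-\ln2)\gamma.\label{eq:interval}
\end{align}
\end{lemma}

Appendices~\ref{app:interval} and~\ref{app:balanced} prove Lemma~\ref{lem:interval} and Theorem~\ref{thm:balanced}.

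\subsection{The Largest Gain in MBF}
Bounds on error ratios say little when every estimator is stale most of the time. The next theorem covers this regime by comparing the MBF values themselves.

\begin{theorem}\label{thm:fourth}
Consider any finite irreducible CTMC, any causal policy with average query rate $\omega$, and any estimator with MBF $\e[\Delta]$. For every $\mu>0$,
\begin{align}
\e[\Delta]^4\le2\Big(1+\frac\omega\mu\Big)\e[\Delta_M(\mu)].\label{eq:fourth}
\end{align}
In particular, $\e[\Delta_M(\mu)]\ge\frac14\e[\Delta]^4$ whenever $\omega\le\mu$. Conversely, for every $\mu>0$ and every positive multiple $K$ of $8$, there is a finite irreducible CTMC with
\begin{align}
\e[\Delta_M(\mu)]\le\frac{4}{K^4},\qquad\e[\Delta_{\MAP}(\mu)]\ge\frac1{512K}.\label{eq:ring}
\end{align}
Hence, the exponent $4$ cannot be reduced, whatever the constant factor.
\end{theorem}

The proof is in Appendix~\ref{app:fourth}. In \eqref{eq:ring}, both estimators receive the same Poisson queries. The largest possible order of gain is thus already reached by changing the estimator alone.

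\section{Monitoring of Multiple CTMCs}\label{sec:multi}
Consider $C$ independent sources with weights $w_1,\dots,w_C>0$. All sources are queried at time zero. After that, a joint causal policy decides when to query and which sources to query, using all previous replies and an independent seed. Its rate $\omega$ counts the queries to all sources. The weighted error probability is
\begin{align}
\err_w=\liminf_{T\to\infty}\frac1T\int_0^T\sum_{c=1}^Cw_c\,\pr\big(X^{(c)}(t)\ne\hat X^{(c)}(t)\big)\dd t.
\end{align}
Let $\mu_k^{(c)}(\cdot)$ be the rate function of Section~\ref{sec:dep} for source $c$, and let $\gamma$ be the unique solution of
\begin{align}
\sum_{c=1}^C\sum_k\pi_k^{(c)}\mu_k^{(c)}(\gamma/w_c)=\Omega.\label{eq:multibudget}
\end{align}

\begin{theorem}\label{thm:multi}
Let the sources be independent finite irreducible CTMCs. Query source $c$ at rate $\mu_k^{(c)}(\gamma/w_c)$ while its last reply is $k$, and use the ME for every source. This system has $\omega\le\Omega$ and $\err_w\le\gamma\Omega$. Every joint causal policy with $\omega\le\Omega$, combined with any estimators, has $\err_w\ge\frac{\ln2}{3}\gamma\Omega$.
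\end{theorem}

Appendix~\ref{app:multi} gives the proof. The allocations in \cite{akar,source} assign one fixed rate to each source. Here, a single parameter divides the budget among both sources and states, and the guarantee holds against policies that coordinate all sources.

\section{Examples}\label{sec:examples}
We first consider a binary source, and let $d=q_1+q_2$. Then $1-P_{kk}(t)=\frac{q_k}{d}(1-e^{-dt})$, so that
\begin{align}
\err_M(\mu)=\frac{2\pi_1\pi_2d}{d+\mu},\qquad\mu_k(\gamma)=\frac12\Big(\sqrt{d^2+4q_k/\gamma}-d\Big).\label{eq:binary}
\end{align}
If $q_1=q_2=q$, the balanced policy has the fixed rate $\Omega$ and $\err_B(\Omega)=q/(\Omega+2q)$. Periodic queries with the ME have error at most $q/(2\Omega)$, because $1-P_{kk}(t)\le qt$. Letting $\Omega\to\infty$ shows that the worst-case value of $\err_B/\err^*$ is at least $2$.

Next, fix any source and let $\Omega\to\infty$. For small $t$, we have $1-m_k(t)=1-P_{kk}(t)=q_kt+O(t^2)$. Hence $\mu_k(\gamma)\sim\sqrt{q_k/\gamma}$ as $\gamma\to0$, and
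\begin{align}
\err_{\MAP}(\Omega)\sim\frac1\Omega\sum_k\pi_kq_k,\qquad\gamma_\Omega\Omega\sim\frac1\Omega\Big(\sum_k\pi_k\sqrt{q_k}\Big)^2.\label{eq:highrate}
\end{align}
Take the three-state birth and death chain with $q_{12}=\delta$, $q_{21}=1-2\delta$ and $q_{23}=q_{32}=\lambda$, where $0<\delta<1/2$. Its stationary distribution is $(1-2\delta,\delta,\delta)$. As $\lambda\to\infty$, the ratio of the two right-hand sides in \eqref{eq:highrate} tends to $1/(2\delta)$. Thus, the ME with balanced rates can outperform the MAP estimator with a fixed rate by an arbitrarily large factor.

\section{Conclusion}
For finite irreducible CTMCs with instantaneous replies, the two improvements proposed in \cite{source} have different reach. At a fixed Poisson rate, changing the estimator can at most halve the error probability. Changing the query rates can reduce it by an unbounded factor. Once the rates are balanced, no estimator and causal policy can reduce it by a further factor above $3/\ln2$, for one source or for many independent ones. In the low-freshness regime, the largest gain over the baseline follows a fourth-power law.

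Two constants remain undetermined. The best constant in Theorem~\ref{thm:three} lies between $2$ and $3$, and the worst-case ratio of the balanced policy lies between $2$ and $3/\ln2$. We also do not know whether Theorem~\ref{thm:balanced} has an analogue for delayed replies.

\appendix

\section{Proof of Lemma~\ref{lem:collision}}\label{app:collision}
Fix $i$, $k$ and $t$. For $0\le s\le t$, let $p_x(s)=P_{ix}(s)$ and $u_x(s)=P_{xk}(t-s)$. The Kolmogorov equations give $p'=pQ$ and $u'=-Qu$. Define
\begin{align}
G(s)=\sum_{x,y}p_x(s)p_y(s)\,|u_x(s)-u_y(s)|.
\end{align}
The function $G$ is Lipschitz, with $G(0)=0$ and $G(t)=2P_{ik}(t)(1-P_{ik}(t))$. Let $\sigma_{xy}$ be the sign of $u_x-u_y$, taken to be $0$ in case of a tie. For almost every $s$, we have $G'=\sum_{x,y}p_xp_yD_{xy}$, where
\begin{align}
D_{xy}={}&-\sigma_{xy}\big((Qu)_x-(Qu)_y\big)+\sum_{z\ne x}q_{xz}\big(|u_z-u_y|-|u_x-u_y|\big)\nonumber\\
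&+\sum_{z\ne y}q_{yz}\big(|u_x-u_z|-|u_x-u_y|\big).
\end{align}
By convexity of the absolute value, the first sum is at least $\sigma_{xy}(Qu)_x$ and the second is at least $-\sigma_{xy}(Qu)_y$. Hence $D_{xy}\ge0$ for all $x,y$. On the diagonal,
\begin{align}
D_{xx}=2\sum_{z\ne x}q_{xz}|u_z-u_x|\ge2|(Qu)_x|=2|P'_{xk}(t-s)|.
\end{align}
Thus $G'(s)\ge2\sum_xp_x(s)^2|P'_{xk}(t-s)|$ almost everywhere. Integration over $[0,t]$ gives \eqref{eq:collision}.

\section{Proof of Lemma~\ref{lem:level}}\label{app:level}
Let $p_x(t)=P_{ix}(t)$ and $u_x=R_{xk}$. We have $u_x\le u_k=r_k$, and $QR=R-I$ gives $(Qu)_x=u_x-\one{x=k}$. Define
\begin{align}
L_z(t)=\alpha z+\sum_xp_x(t)(u_x-z)^+,\qquad\Lambda(t)=\min_{z\in\{u_1,\dots,u_S\}}L_z(t).
\end{align}
The function $\Lambda$ is bounded and Lipschitz.

Fix $t$. If $\sigma\in[0,1]^S$ satisfies $\sum_xp_x\sigma_x=\alpha$, then $\sum_xp_x\sigma_xu_x\le L_z$ for every $z$. We choose $\sigma$ as follows. List the states in non-increasing order of $u_x$, with $k$ first, and let $y$ be the first state at which the cumulative probability is at least $\alpha$. Set $\sigma_x=1$ before $y$ and $\sigma_x=0$ after $y$, and choose $\sigma_y$ so that $\sum_xp_x\sigma_x=\alpha$. For $z=u_y$, each $\sigma_x$ is a subgradient of $(\cdot)^+$ at $u_x-z$. Consequently,
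\begin{align}
\Lambda(t)=L_z(t)=\sum_xp_x(t)\sigma_xu_x.
\end{align}
In particular, $\Lambda(0)=\alpha u_i=\alpha\av f$.

On the open set where $f(t)>\alpha$, we have $y=k$, so $\Lambda=\alpha r_k$ and $\Lambda'=0$. Now let $t>0$ be a point at which $f(t)\le\alpha$ and $\Lambda$ is differentiable. Then $\sigma_k=1$. For the value of $z$ chosen at $t$, the non-negative function $L_z-\Lambda$ vanishes at $t$, so its derivative there is zero. Therefore,
\begin{align}
\Lambda'(t)=\sum_xp_x\sum_{j\ne x}q_{xj}\big[(u_j-z)^+-(u_x-z)^+\big]\ge\sum_xp_x\sigma_x(Qu)_x=\Lambda(t)-f(t).
\end{align}
We have shown that $\Lambda-\Lambda'\le f\,\one{f\le\alpha}+\alpha r_k\one{f>\alpha}$ almost everywhere. Since $\av{\Lambda-\Lambda'}=\Lambda(0)$, this proves \eqref{eq:level}.

\section{Proof of Lemma~\ref{lem:single}}\label{app:single}
Write $r=r_k$ and $\eta=\eta_k$.

To prove \eqref{eq:low}, let $p=P_{kk}$ and $H(\alpha)=\av{(\alpha-p)^+}$. Since $\av p=r$, Lemma~\ref{lem:level} gives $\av{p\,\one{p\le\alpha}}\ge\alpha r\av{\one{p\le\alpha}}$. The function $H$ is Lipschitz, and for almost every $\alpha\in(0,1)$,
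\begin{align}
H(\alpha)\le\alpha\eta\av{\one{p\le\alpha}}=\alpha\eta H'(\alpha).
\end{align}
Hence $H(\alpha)\alpha^{-1/\eta}$ is non-decreasing on $(0,1]$. As $H(1)=\eta$, we obtain $H(1/3)\le\eta3^{-1/\eta}$.

To prove \eqref{eq:high}, let $f=P_{ik}$ and $\kappa=2\eta/(1+\eta)$. By \eqref{eq:laplace}, $c_{kk}\le r/(1+\eta)=1-\kappa$. Two independent copies of the source form a finite irreducible CTMC. Its transition probability from $(i,i)$ to $(k,k)$ is $f^2$, and the counterpart of $r_k$ for the state $(k,k)$ is $c_{kk}$. Apply Lemma~\ref{lem:level} to this chain, and use $\alpha\one{f^2>\alpha}\le f^2\one{f^2>\alpha}$. The result is
\begin{align}
\kappa\av{f^2\one{f^2>\alpha}}\le(1-\alpha)c_{ik}.\label{eq:pair}
\end{align}
Draw a random time $t$ with density $e^{-t}f(t)^2/c_{ik}$, and let $Z=1-f(t)^2$. By \eqref{eq:pair}, $\pr(Z<z)\le z/\kappa$ for $0<z<1$. Thus $Z$ stochastically dominates the uniform distribution on $[0,\kappa]$. Moreover,
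\begin{align}
(2f-1)^+=f^2\big(1-\varphi(1-f^2)\big),\qquad\varphi(z)=\min\Big\{1,\big((1-z)^{-1/2}-1\big)^2\Big\},
\end{align}
and $\varphi$ is non-decreasing. It follows that
\begin{align}
\av{(2f-1)^+}\le\big(1-A(\eta)\big)c_{ik},\qquad A(\eta)=\frac1\kappa\int_0^\kappa\varphi(z)\dd z.
\end{align}
From \eqref{eq:beta}, we have $(1+\eta)(r+\beta_k)=1-J(\eta)$, where
\begin{align}
J(\eta)=2\eta(1+\eta)3^{-1/\eta}-\eta^3.
\end{align}
It remains to show that $A(\eta)\ge J(\eta)$. We use the two maxima
\begin{align}
\max_{s>0}s3^{-s}=\frac1{e\ln3}<0.335,\qquad\max_{s>0}s^23^{-s}=\Big(\frac2{e\ln3}\Big)^2<0.45.\label{eq:maxima}
\end{align}

\emph{Case $\eta\le3/5$.} Substitute $z=2s/(1+s)$ with $0\le s\le\eta$. Then $z\le3/4$, so the minimum in $\varphi$ is attained by its second argument. Also, $(1-z)^{-1/2}=\sqrt{(1+s)/(1-s)}\ge e^s$. Hence $\varphi(z)\ge(s+s^2/2)^2\ge s^2(1+s)$, and
\begin{align}
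A(\eta)\ge\frac{1+\eta}{\eta}\int_0^\eta\frac{s^2}{1+s}\dd s\ge\frac{\eta^2}{3}.
\end{align}
By \eqref{eq:maxima}, $3^{-1/\eta}\le0.45\eta^2$. Thus $J(\eta)\le\eta^2(0.9\eta^2-0.1\eta)\le0.324\,\eta^2<A(\eta)$.

\emph{Case $\eta\ge3/5$.} Now $\kappa\ge3/4$. The function $1-\varphi$ vanishes above $3/4$, and the substitution $z=1-a^2$ gives
\begin{align}
\int_0^{3/4}\big(1-\varphi(z)\big)\dd z=\int_{1/2}^1\Big(4-\frac2a\Big)\dd a=2(1-\ln2).
\end{align}
Therefore $A(\eta)=\ln2-(1-\ln2)/\eta$. This expression is concave, exceeds $0.18$ at $\eta=0.6$, and exceeds $0.38$ at $\eta=1$. It thus lies above the line $0.17+0.46(\eta-0.6)$ on $[0.6,1]$. By \eqref{eq:maxima}, $3^{-1/\eta}\le0.335\eta$, so $J(\eta)\le0.67\eta^2-0.33\eta^3$. This polynomial is below $0.17$ at $\eta=0.6$, and its derivative is everywhere at most $1.34^2/3.96<0.46$. Hence $J$ lies below the same line.

\section{Proof of Lemma~\ref{lem:variation}}\label{app:variation}
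Let $f=P_{xk}$ and $r=r_k$, so that $f(0)=0$. On $[0,1]$, define
\begin{align}
\Theta(a)=\min\{-\ln(1-a),\,3a/2\}.
\end{align}
The logarithm attains the minimum on an interval $[0,a_0]$ with $1/3<a_0<1$, and the linear function attains it on $[a_0,1]$. Thus $\Theta$ is Lipschitz, $\Theta(0)=0$, and $0\le(1-a)\Theta'(a)\le1$ for $a\ne a_0$. We also have
\begin{align}
2a\Theta(a)\ge4(a-\tfrac13)^+.\label{eq:theta}
\end{align}
To see this, it suffices to check that $\Theta(a)+\frac{2}{3a}\ge2$ for $a>0$. For the linear branch, this is the inequality of arithmetic and geometric means. For the logarithmic branch, the tangent line at $a=5/9$ gives
\begin{align}
-\ln(1-a)+\frac2{3a}\ge\ln\frac94-\frac54+\frac{9a}4+\frac2{3a}\ge\ln\frac94-\frac54+\sqrt6>2.01.
\end{align}

Let $g(s)=\int_0^\infty e^{-t}f(s+t)\dd t$. By \eqref{eq:green}, $-r(1-f)\le g-r\le0$. Writing $\Theta(f(t))=\int_0^t\Theta'(f(s))f'(s)\dd s$ and exchanging the order of integration, we obtain
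\begin{align}
\av{(f-r)\Theta(f)}=\av{\Theta'(f)f'\,(g-r)}\le r\av{(f')^-}.
\end{align}
Since $f(0)=0$, we have $\av{f'}=\av f$, and so $\av{|f'|}=\av f+2\av{(f')^-}$. Consequently,
\begin{align}
r\av{|f'|}+2r\av f\ge\av{3rf+2(f-r)\Theta(f)}=\av{2f\Theta(f)+r\big(3f-2\Theta(f)\big)}.
\end{align}
The term $3f-2\Theta(f)$ is non-negative, so \eqref{eq:theta} completes the proof.

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}
Rescale time so that $\mu=1$. For each state $i$, define
\begin{align}
F_i=\av{m_i},\qquad\rho_i=\sum_kR_{ik}r_k,\qquad v_i=\sum_{k\ne i}r_k\av{|P'_{ik}|},\qquad\Phi_i=1+\rho_i-2F_i.
\end{align}
Since $\pi$ is stationary for $R$, \eqref{eq:poisson} gives
\begin{align}
\sum_i\pi_i\Phi_i=1+\e[\Delta_M(1)]-2\,\e[\Delta_{\MAP}(1)]=2\,\err_{\MAP}(1)-\err_M(1).\label{eq:target}
\end{align}
We derive two lower bounds on $\Phi$ and then combine them.

\emph{First bound.} Fix a state $x$. We have $m_x\le\frac13+\sum_k(P_{xk}-\frac13)^+$. For $k=x$, \eqref{eq:low} gives
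\begin{align}
\av{(P_{xx}-\tfrac13)^+}=r_x-\tfrac13+\av{(\tfrac13-P_{xx})^+}\le r_x-\tfrac13+\eta_x3^{-1/\eta_x}.
\end{align}
Applying Lemma~\ref{lem:variation} to the terms with $k\ne x$, we obtain
\begin{align}
4F_x\le4r_x+4\eta_x3^{-1/\eta_x}+v_x+2(\rho_x-r_x^2).
\end{align}
Since $1-2r_x+r_x^2=\eta_x^2$, this rearranges to
\begin{align}
\Phi_x\ge\beta_x-\frac{v_x}2.\label{eq:first}
\end{align}

\emph{Second bound.} Fix a state $i$. Multiplying \eqref{eq:laplace} by $r_k$ and summing over $k$ gives
\begin{align}
\rho_i\ge\sum_xc_{ix}\big[(1+\eta_x)r_x+v_x\big].
\end{align}
On the other hand, $2m_i-1\le\sum_x(2P_{ix}-1)^+$, so \eqref{eq:high} gives
\begin{align}
2F_i-1\le\sum_xc_{ix}(1+\eta_x)(r_x+\beta_x).
\end{align}
Subtracting, and using $v_x\ge0$ and $1+\eta_x\le2$, we get
\begin{align}
\Phi_i\ge\sum_xc_{ix}\big[v_x-(1+\eta_x)\beta_x\big]\ge-\sum_x(1+\eta_x)c_{ix}\Big(\beta_x-\frac{v_x}2\Big).\label{eq:second}
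\end{align}

\emph{Combining the bounds.} By \eqref{eq:first}, $\beta_x-v_x/2\le\Phi_x^+$. By \eqref{eq:laplace}, $(1+\eta_x)c_{ix}\le R_{ix}$. Hence \eqref{eq:second} implies
\begin{align}
\Phi_i^-\le\sum_xR_{ix}\Phi_x^+\qquad\text{for every }i.
\end{align}
Averaging over $i$ with weights $\pi_i$ gives $\sum_i\pi_i\Phi_i^-\le\sum_x\pi_x\Phi_x^+$. Thus \eqref{eq:target} is non-negative, which is the claimed inequality.

\emph{Sharpness.} Fix $\mu>0$ and take a binary source with $q_1=\delta d$ and $q_2=(1-\delta)d$, so that $\pi=(1-\delta,\delta)$. The constant estimate $1$ has error $\delta$, so $\err_{\MAP}(\mu)\le\delta$. By \eqref{eq:binary},
\begin{align}
\frac{\err_M(\mu)}{\err_{\MAP}(\mu)}\ge\frac{2(1-\delta)d}{d+\mu},
\end{align}
which tends to $2$ as $\delta\to0$ and $d\to\infty$.

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}
Let $C_x(s)=\sum_i\pi_iP_{ix}(s)^2$. Jensen's inequality gives $P_{ix}(u+s)^2\le\sum_jP_{ij}(u)P_{jx}(s)^2$. Averaging over $i$ shows that $C_x$ is non-increasing, and in particular $C_x(t)\le C_x(0)=\pi_x$. Define
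\begin{align}
D=\sum_x\big(\pi_x-C_x(t)\big)\le\sum_i\pi_i\big(1-m_i(t)^2\big)\le2\sum_i\pi_i\big(1-m_i(t)\big).
\end{align}
Sum \eqref{eq:collision} over $k$ and average over $i$. Using the monotonicity of $C_x$ and \eqref{eq:rows}, we obtain
\begin{align}
D\ge\sum_xC_x(t)\sum_kV_{xk}(t)\ge2\sum_xC_x(t)\big(1-P_{xx}(t)\big).
\end{align}
It follows that
\begin{align}
\sum_x\pi_x\big(1-P_{xx}(t)\big)\le\sum_xC_x(t)\big(1-P_{xx}(t)\big)+D\le\frac32D,
\end{align}
which proves \eqref{eq:three}.

For the second statement, fix a time instant and condition on all sampling and delivery times. The freshest delivered sample then has a deterministic age $t$ and has distribution $\pi$. Holding it gives error $\sum_i\pi_i(1-P_{ii}(t))$. By the Markov property, every estimator has error at least $\sum_i\pi_i(1-m_i(t))$. Apply \eqref{eq:three}, remove the conditioning, and average over time.

\section{Proof of Lemma~\ref{lem:interval}}\label{app:interval}
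In this proof, let $\mu_k=\mu_k(\gamma)$, $\eta_k=\eta_k(\mu_k)=\gamma\mu_k$ and $r_k=1-\eta_k$. Let $p_k(t)=P_{ik}(t)$ and $y_x(u)=1-\min_{0\le t\le u}P_{xx}(t)$. With the weights $b_k=\frac32-\eta_k\ge\frac12$, we have the identity
\begin{align}
\sum_k\eta_kp_k=\frac32\Big(1-\sum_kp_k^2\Big)+\sum_k\eta_kp_k^2-\sum_kb_kp_k(1-p_k).\label{eq:identity}
\end{align}
The first term on the right is at most $\frac32(1-m_i^2)\le3(1-m_i)$. By \eqref{eq:rows},
\begin{align}
\sum_kb_kV_{xk}(u)\ge\Big(b_x+\frac12\Big)y_x(u)=(2-\eta_x)y_x(u).
\end{align}
Integrate \eqref{eq:identity} over $[0,\tau]$ and apply \eqref{eq:integrated} to its last term. This gives
\begin{align}
\int_0^\tau\sum_k\eta_kp_k\dd t\le3\int_0^\tau(1-m_i)\dd t+\sum_x\int_0^\tau p_x(\tau-u)^2\big[\eta_x-(2-\eta_x)y_x(u)\big]\dd u.\label{eq:boundary}
\end{align}

It remains to bound the last sum. Fix $x$ and $u$, and write $y=y_x(u)$ and $z=e^{-\mu_xu}$. Split the integral that defines $r_x$ at time $u$, and use $P_{xx}(u+t)\ge P_{xx}(u)P_{xx}(t)$. We obtain
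\begin{align}
r_x\ge(1-z)(1-y)+z(1-y)r_x=(1-y)(1-z\eta_x).
\end{align}
Subtracting $(1-y)r_x$ from both sides gives $yr_x\ge\eta_x(1-y)(1-z)$. Therefore,
\begin{align}
\eta_x-(2-\eta_x)y=\eta_x(1-y)-2yr_x\le\eta_x(1-y)(2z-1)^+.
\end{align}
Moreover, $p_x(\tau-u)^2(1-y)\le p_x(\tau-u)P_{xx}(u)\le p_x(\tau)$. The last sum in \eqref{eq:boundary} is thus at most
\begin{align}
\sum_xp_x(\tau)\,\eta_x\int_0^\infty(2e^{-\mu_xu}-1)^+\dd u=\sum_xp_x(\tau)\frac{\eta_x}{\mu_x}(1-\ln2)=(1-\ln2)\gamma.
\end{align}

\section{Proof of Theorem~\ref{thm:balanced}}\label{app:balanced}
Write $\gamma=\gamma_\Omega$ and $\mu_k=\mu_k(\gamma)$.

We first analyze the balanced policy. In steady state, the logarithm of the current query rate has zero mean drift. Using $\ln a\le a-1$, we obtain
\begin{align}
0=\sum_{x,j}\psi_{xj}\,\mu_j\ln\frac{\mu_x}{\mu_j}\le\sum_{x,j}\psi_{xj}(\mu_x-\mu_j)=\sum_x\pi_x\mu_x-\sum_j\tilde\pi_j\mu_j=\Omega-\omega.
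\end{align}
The policy is therefore feasible, and $\err^*(\Omega)\le\err_B(\Omega)$. Since $\eta_j(\mu_j)=\gamma\mu_j$, \eqref{eq:statedep} gives $\err_B(\Omega)=\gamma\omega\le\gamma\Omega$.

Now consider any causal policy and any estimator, and let $\err_T=\frac1T\int_0^T\pr(X(t)\ne\hat X(t))\dd t$. Apply Lemma~\ref{lem:interval} to each pair $(i_n,\tau_n)$, sum over $n<N(T)$, and take expectations. By \eqref{eq:freshsum}, and by \eqref{eq:statsum} with $h_k=\gamma\mu_k(\gamma)$,
\begin{align}
\gamma\sum_k\pi_k\mu_k(\gamma)\le3\,\err_T+(1-\ln2)\,\gamma\,\frac{\e[N(T)]}T.\label{eq:finite}
\end{align}
The left side equals $\gamma\Omega$. Let $T\to\infty$ along a sequence on which $\err_T$ converges to $\liminf_T\err_T=\err$. If $\omega\le\Omega$, we obtain $\gamma\Omega\le3\err+(1-\ln2)\gamma\Omega$. This is the first inequality in \eqref{eq:sandwich}.

\section{Proof of Theorem~\ref{thm:fourth}}\label{app:fourth}
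Write $r_k=r_k(\mu)$. For $f=P_{xk}$, the function $g(s)=\mu\int_0^\infty e^{-\mu t}f(s+t)\dd t$ satisfies $f=g-g'/\mu$, and $0\le g\le r_k$ by \eqref{eq:green}. Hence $\int_0^uf\dd t\le(u+1/\mu)r_k$. Also, $f\le\one{x=k}+V_{xk}(u)$ on $[0,u]$. For $u\le\tau$, these two bounds give
\begin{align}
\int_0^uP_{xk}(t)^2\dd t\le\Big(\tau+\frac1\mu\Big)r_k\big[\one{x=k}+V_{xk}(u)\big].\label{eq:square}
\end{align}

Fix $i$ and $\tau>0$, and define
\begin{align}
a=\int_0^\tau m_i(t)\dd t,\qquad b=\int_0^\tau\sum_kP_{ik}(t)r_k\dd t.
\end{align}
Let $Y$ be the total time in $[0,\tau]$ during which two independent copies started from $i$ are in the same state. Move the term $\int_0^\tau P_{ik}^2\dd t$ to the right side of \eqref{eq:integrated}, multiply by $(\tau+1/\mu)r_k$, and sum over $k$. By \eqref{eq:square} and the Markov property,
\begin{align}
\Big(\tau+\frac1\mu\Big)b\ge\int_0^\tau\sum_xP_{ix}(s)^2\int_0^{\tau-s}\sum_kP_{xk}(t)^2\dd t\dd s=\frac12\e[Y^2].
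\end{align}
The Cauchy--Schwarz inequality gives $\e[Y^2]\ge\e[Y]^2$ and $\e[Y]\ge\int_0^\tau m_i^2\dd t\ge a^2/\tau$. Therefore,
\begin{align}
a\le2^{1/4}\,\tau^{1/2}\,(\tau+1/\mu)^{1/4}\,b^{1/4}.\label{eq:holder}
\end{align}
Apply \eqref{eq:holder} to each pair $(i_n,\tau_n)$, sum over $n<N(T)$, and take expectations. H\"older's inequality with exponents $(2,4,4)$, together with \eqref{eq:freshsum} and \eqref{eq:statsum}, yields
\begin{align}
\int_0^T\pr\big(X(t)=\hat X(t)\big)\dd t\le2^{1/4}\,T^{1/2}\Big(T+\frac{\e[N(T)]}\mu\Big)^{1/4}\Big(T\sum_k\pi_kr_k\Big)^{1/4}.
\end{align}
Dividing by $T$ and letting $T\to\infty$ proves \eqref{eq:fourth}.

To prove \eqref{eq:ring}, we may assume that $\mu=1$. Consider a one-way ring made of $K^2$ identical blocks. Each block consists of one slow state with mean holding time $K^{-3}$, followed by $K^2$ fast states with mean holding time $K^{-4}$. The time needed to cross a block has mean $\ell=K^{-2}+K^{-3}$ and variance $2K^{-6}$.

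Let $h_k=1/q_k$. Then $\sum_kh_k=K^2\ell\ge1$ and $\pi_k=h_k/(K^2\ell)\le h_k$. Summing over the successive tours of the ring gives
\begin{align}
r_k=\frac{h_k/(1+h_k)}{1-\prod_j(1+h_j)^{-1}}\le2h_k,
\end{align}
because $\prod_j(1+h_j)\ge1+\sum_jh_j\ge2$. Thus $\e[\Delta_M(1)]\le2\sum_kh_k^2=4K^{-4}$.

Now start the ring from any state. Let $U_j$ be the time of the $j$th jump into a slow state. The identity of this state is deterministic. The mean of $U_j$ is $t_j=t_1+(j-1)\ell$, where $t_1\le\ell$, and its variance is at most $2jK^{-6}$. Consider a structured estimator that outputs this state at ages in $[t_j-\ell/2,t_j+\ell/2)$, for $1\le j\le K^2/64$. These windows are disjoint and end before age $1/16$, so $e^{-t}\ge1/2$ on all of them. By Chebyshev's inequality,
\begin{align}
\pr\big(|U_j-t_j|>\ell/4\big)\le\frac{32j}{K^2}\le\frac12.
\end{align}
If $|U_j-t_j|\le\ell/4$, the estimator is fresh in the $j$th window for at least the minimum of $\ell/4$ and the holding time that starts at $U_j$. This minimum is independent of $U_j$, and its mean is $K^{-3}(1-e^{-\ell K^3/4})\ge K^{-3}/2$. The MAP estimator is at least as fresh as this estimator, and hence
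\begin{align}
\e[\Delta_{\MAP}(1)]\ge\frac{K^2}{64}\cdot\frac12\cdot\frac12\cdot\frac{K^{-3}}2=\frac1{512K}.
\end{align}

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}
Let $\Omega_c=\sum_k\pi_k^{(c)}\mu_k^{(c)}(\gamma/w_c)$, so that $\sum_c\Omega_c=\Omega$ by \eqref{eq:multibudget}. The proposed system applies the balanced policy with budget $\Omega_c$ to source $c$. By Theorem~\ref{thm:balanced}, that source is queried at rate at most $\Omega_c$ and has error probability at most $\gamma\Omega_c/w_c$. These long-run averages exist as limits, so $\omega\le\Omega$ and $\err_w\le\gamma\Omega$.

For the converse, fix a joint causal policy and a source $c$. Include the entire trajectories of the other sources in the random seed. The enlarged seed is independent of $X^{(c)}$. Together with the past replies of source $c$, it determines the time of the next query to that source and the estimate of that source until then. Hence \eqref{eq:finite}, which holds for every positive value of its parameter, applies to source $c$ with parameter $\gamma/w_c$. Multiplying it by $w_c$ and summing over $c$ gives
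\begin{align}
\gamma\Omega\le3\sum_{c=1}^Cw_c\,\err_T^{(c)}+(1-\ln2)\,\frac\gamma T\sum_{c=1}^C\e\big[N^{(c)}(T)\big].
\end{align}
Letting $T\to\infty$ along a sequence that attains $\err_w$, and using $\omega\le\Omega$, we obtain $\err_w\ge\frac{\ln2}3\gamma\Omega$.

\end{document}
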